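\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}

\title{When Do the Bidiagonal Entries in LSQR Reveal the Low Rank Approximation Error?\\
A Sharp Threshold for Regular Singular Values and White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $k$ steps, the Lanczos bidiagonalization in LSQR has produced a rank $k$
approximation to $A$, whose 2-norm error $\gamma_k$ is expensive to compute.
Jia proposed to monitor it by the sum $\alpha_{k+1}+\beta_{k+2}$ of two
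bidiagonal entries. This sum never exceeds $\sqrt2\gamma_k$, but a safe error
estimate needs an inequality in the opposite direction. We determine when one
holds. We work in exact arithmetic, with the standard Picard model, Gaussian
white noise and regular singular values, a class of log-convex sequences that
contains $\rho^{-j}$ for $\rho>1$ and $j^{-\alpha}$ for $\alpha>1/2$. With any
prescribed probability less than one, $\gamma_k\le C(\alpha_{k+1}+\beta_{k+2})$
at all steps up to the transition point, where $C$ is independent of the
dimension and the noise level. The same is true for the entire run if and only
if $\log(\sigma_k/\sigma_{k+1})=O(1/\log k)$. Thus the estimate is uniformly
reliable for the mildly and moderately ill-posed models, but not for the
severely ill-posed one. The main step is a lower bound for individual
bidiagonal entries that tolerates a small fraction of anomalous Fourier
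coefficients.
\end{abstract}

\section{Introduction}\label{intro}

We study the linear discrete ill-posed problem
\begin{equation}\label{eq1}
\min_{x\in\mathbb{R}^n}\|Ax-b\|,\qquad A\in\mathbb{R}^{m\times n},\quad m\ge n,
\qquad b=b_{true}+e,
\end{equation}
in which $\|\cdot\|$ is the 2-norm and $e$ is Gaussian white noise with
covariance $\eta^2I$. Let $Av_j=\sigma_ju_j$, $j=1,\ldots,n$, be the singular
value decomposition of $A$, with $\sigma_1>\cdots>\sigma_n>0$ and
$V=(v_1,\ldots,v_n)$. As in \cite{hansen98,jia18b}, the discrete Picard
condition is represented by the model
\begin{equation}\label{picard}
|u_j^Tb_{true}|=\sigma_j^{1+\beta},\qquad \beta>0.
\end{equation}
The transition point $k_0$ is the number of indices with
$\sigma_j^{1+\beta}\ge\eta$; beyond it the noise dominates. The usual models
for the singular values are $\sigma_j=\zeta\rho^{-j}$ with $\rho>1$ (severely
ill-posed) and $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>1$ (moderately
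ill-posed) or $\frac12<\alpha\le1$ (mildly ill-posed).

At iteration $k$, LSQR \cite{paige82} replaces $A$ by a rank $k$ matrix
$P_{k+1}B_kQ_k^T$, where $B_k$ is bidiagonal with diagonal entries $\alpha_i$
and subdiagonal entries $\beta_{i+1}$. Continuing \cite{huangjia,jia18a}, Jia
\cite{jia18b} analyzed the error
\[
\gamma_k=\|A-P_{k+1}B_kQ_k^T\|
\]
and proved $\alpha_{k+1}^2+\beta_{k+2}^2\le\gamma_k^2$. He recommended
$\alpha_{k+1}+\beta_{k+2}$ as a free indicator of $\gamma_k$
\cite[Theorem 5.1 and Remark 5.2]{jia18b}, and in his experiments the two
quantities agree closely for every degree of ill-posedness. The inequality,
however, only says that the ratio
\begin{equation}\label{ratio}
R_k=\frac{\gamma_k}{\alpha_{k+1}+\beta_{k+2}}
\end{equation}
is at least $1/\sqrt2$. It leaves the following question: {\em can the noise
make the entries small at some step while the error is still large?}

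We are not aware of earlier work on this question. The estimates in
\cite{gazzola15,gorr,huangjia,jia18b} bound the entries, or their products,
from above. Concentration of Lanczos coefficients for a random starting vector
is proved in \cite{garza} for $O(\log n)$ steps, and the analysis in
\cite{chen} concerns $k\ll n$ and spectral measures close to a regular
reference measure. Potential theory \cite{kuijlaars} describes the limiting
distribution of the Ritz values when many of them have converged, but such a
limit does not detect a single small entry. The guarantees in \cite{meyer} for
single vector Krylov methods are a priori bounds that use more than $k$ steps
for rank $k$. The standard a posteriori estimator \cite[\S4.3]{hmt} needs
products with fresh random vectors, whereas the entries of $B_k$ come from the
same data as the approximation that they are meant to test.

We answer the question for the regular singular values defined in
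\eqref{reg}, which include the three models above. The answer depends on
\begin{equation}\label{Nk}
N_k=\frac{1}{\log(\sigma_k^2/\sigma_{k+1}^2)},
\end{equation}
which is roughly the number of singular values comparable to $\sigma_k$.
We prove the following.
\begin{enumerate}
\item For every $t>0$, the quantities $\gamma_k$, $\alpha_{k+1}+\beta_{k+2}$
and $\sigma_{k+1}$ agree within a factor independent of $k$, $n$ and $\eta$,
except with probability $\ee^{-tN_k}$ (Theorem~\ref{step}). Well beyond $k_0$,
the order $N_k$ of this exponent cannot be improved (Theorem~\ref{fail}).
\item With any prescribed probability less than one, $R_k$ is bounded
simultaneously for all $k\le k_0$, uniformly in $n$ and $\eta$. The same holds
for all $k<n$ if and only if
\begin{equation}\label{threshold}
\log(\sigma_k/\sigma_{k+1})=O(1/\log k),\qquad k\to\infty
\end{equation}
(Theorem~\ref{run}).
\end{enumerate}
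So slow decay, which is the unfavorable case for the near best approximation
results of \cite{jia18b}, is the favorable case for the estimator. Our
constants are not optimized, and we do not prove that $R_k$ is close to one.

Section~\ref{prelim} fixes the assumptions. Section~\ref{general} shows that a
small entry forces the Krylov subspace to line up with the singular vectors,
and Section~\ref{determ} rules out such an alignment. Section~\ref{single}
treats one step with noisy data and Section~\ref{whole} the entire run.
Section~\ref{concl} concludes.

Throughout, arithmetic is exact, $\lambda_j=\sigma_j^2$ and
$h_j=\lambda_j-\lambda_{j+1}$. The letters $c$ and $C$ denote positive constants
that may change from line to line. They never depend on $m$, $n$, $k$ or $\eta$.

\section{Lanczos bidiagonalization and the assumptions on $A$ and $b$}\label{prelim}

Suppose that all $u_j^Tb\ne0$. Lanczos bidiagonalization started with $b$ then
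generates orthonormal vectors $q_1,\ldots,q_n$ and orthonormal vectors $p_i$ with
\[
Aq_i=\alpha_ip_i+\beta_{i+1}p_{i+1},
\]
where $\beta_{n+1}$ may vanish. These vectors are the columns of $Q_k$ and
$P_{k+1}$. The matrix $Q_n^TA^TAQ_n$ is tridiagonal, and its $(i,i+1)$ entry is
$\alpha_{i+1}\beta_{i+1}$. Choose the signs of the singular vectors so that
$w_j=\sigma_ju_j^Tb>0$. The range of $Q_k$ is the Krylov subspace
\begin{equation}\label{krylov}
\K_k=\Bigl\{\sum_{j=1}^nw_jf(\lambda_j)v_j:\ f\text{ a polynomial},\ \deg f<k\Bigr\}.
\end{equation}
Since $\gamma_k=\|A(I-Q_kQ_k^T)\|$, we have
\begin{equation}\label{easy}
\sigma_n\le\|Aq_{k+1}\|\le\alpha_{k+1}+\beta_{k+2}\le\sqrt2\|Aq_{k+1}\|\le\sqrt2\gamma_k,
\qquad \alpha_{k+2},\beta_{k+2}\le\gamma_k .
\end{equation}

We assume that $\sigma_1,\ldots,\sigma_n$ are the first terms of an infinite,
strictly decreasing, positive sequence. We also assume that this sequence is
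{\em regular}, meaning that for some $\omega\ge1$ and all $j$
\begin{equation}\label{reg}
\omega^{-1}\le N_1\le\omega,\qquad 0\le N_{j+1}-N_j\le\omega,\qquad
\sum_{i>j}\lambda_i\le\omega N_j\lambda_j .
\end{equation}
Monotonicity of $N_j$ is the same as log-convexity of $\sigma_j$. We count
$k_0$ in the infinite sequence, so it may exceed $n$.

\begin{remark}
A sequence is regular if $N_j$ is nondecreasing and $\limsup(N_{j+1}-N_j)<1$.
Indeed, $\ee^{1/N_j}\ge1+1/N_j$ gives
$N_j\lambda_j-N_{j+1}\lambda_{j+1}\ge(1-N_{j+1}+N_j)\lambda_{j+1}$, and the last
condition in \eqref{reg} follows by summation. This covers $\zeta\rho^{-j}$ with
$\rho>1$ and $\exp(-j^\nu)$ with $0<\nu<1$. It also covers $\zeta j^{-\alpha}$
with $\alpha>\frac12$, for which $N_{j+1}-N_j\to1/(2\alpha)$.
\end{remark}

\begin{lemma}\label{elem}
For a regular sequence, $h_j$ is decreasing and
$\lambda_j/\lambda_{j+1}\le\ee^\omega$. For $i<l$, with $c$ and $C$ depending only on $\omega$,
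\begin{gather}
\frac{l-i}{N_l}\le\log\frac{\lambda_i}{\lambda_l}\le\frac{l-i}{N_i},\qquad
\frac{N_l}{N_i}\le\Bigl(\frac{\lambda_i}{\lambda_l}\Bigr)^{\omega},\qquad
\frac{c\lambda_i}{N_i}\le h_i\le\frac{\lambda_i}{N_i},\label{local}\\
\sum_{j\le i}\frac{1}{N_j\sigma_{j+1}}\le\frac{C}{\sigma_{i+1}},\label{tele}\\
\log\frac{\lambda_i-\lambda_l}{\lambda_{i+1}-\lambda_{l+1}}
\le\frac1{N_i}\Bigl(1+\omega\frac{\sigma_{l+1}}{\sigma_{i+1}}\Bigr).\label{slope}
\end{gather}
\end{lemma}

\begin{proof}
The assertions up to \eqref{local} follow from $1/N_j\le\omega$,
$h_j=\lambda_j(1-\ee^{-1/N_j})$ and $\log(N_{j+1}/N_j)\le\omega/N_j$. Summing
$\sigma_{j+1}^{-1}-\sigma_j^{-1}\ge c/(N_j\sigma_{j+1})$ gives \eqref{tele}.

For \eqref{slope}, put $x=\log(\lambda_i/\lambda_l)$ and
$y=\log(\lambda_{i+1}/\lambda_{l+1})$. Then $y\ge(l-i)/N_l$, so
$0\le x-y=1/N_i-1/N_l\le\omega y/N_i$. The left-hand side of \eqref{slope} equals
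\[
\frac1{N_i}+\log\frac{1-\ee^{-x}}{1-\ee^{-y}}
\le\frac1{N_i}+\frac{x-y}{\ee^y-1}
\le\frac1{N_i}\bigl(1+\omega\ee^{-y/2}\bigr),
\]
where we used the concavity of $\log(1-\ee^{-x})$ and $y/(\ee^y-1)\le\ee^{-y/2}$.
\end{proof}

We will often use \eqref{local} as follows. On a range of indices where
$\lambda_j/\lambda_k$ lies between two positive constants, so do $N_j/N_k$ and
$h_jN_k/\lambda_k$, and the range has at most $CN_k$ elements.

For the right-hand side we write
\begin{equation}\label{data}
|u_j^Tb|=\tau_j\xi_j,\qquad 0<\kappa\tau_j\le\tau_{j+1}\le\tau_j,
\end{equation}
with deterministic scales $\tau_j$ and a constant $\kappa$. We call a random $b$
{\em admissible} if the $\xi_j$ are independent and
\begin{equation}\label{adm}
\E\xi_j^2\le1,\qquad \PP(\xi_j\le x)\le4x\quad(x>0).
\end{equation}
Integrating the second bound gives $\E\min(1,\xi_j)^{-1/2}\le4$.

\begin{remark}\label{white}
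The model \eqref{eq1}--\eqref{picard} is admissible for every $\eta\ge0$, with
$\tau_j^2=\sigma_j^{2+2\beta}+\eta^2$ and $\kappa=\ee^{-\omega(1+\beta)/2}$.
Here $\xi_j=|a+sg|$ with $g$ standard normal, $a,s\ge0$ and $a^2+s^2=1$.
For $s>0$, the density of $a+sg$ on $[-\frac14,\frac14]$ is at most one. This is
clear if $s\ge\frac12$; if $s<\frac12$, then $a>\frac34$ and the density there is
at most $\ee^{-1/(8s^2)}/(s\sqrt{2\pi})<1$. This proves \eqref{adm}.
If $j>k_0$, then $s>a$ and the density is bounded below on $[-1,1]$, so
\begin{equation}\label{smallball}
\PP(\xi_j\le x)\ge cx,\qquad 0<x\le1,\quad j>k_0.
\end{equation}
\end{remark}

\section{The bidiagonal entries and the position of the Krylov subspace}\label{general}

This section uses neither \eqref{reg} nor \eqref{data}. For a subspace
$\X\subset\mathbb{R}^n$ and a set $J$ of indices, define
\[
\Phi_J(\X)=\sum_{j\in J}\min\bigl\{\dist(v_j,\X)^2,\ \dist(v_j,\X^\perp)^2\bigr\}.
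\]
This is small when the $v_j$, $j\in J$, lie almost in $\X$ or almost in
$\X^\perp$. Fix $1\le d<n$ and let $K=V^TQ_dQ_d^TV$, so that
$\Phi_J(\K_d)=\sum_{j\in J}\min\{K_{jj},1-K_{jj}\}$. Since $K^2=K$,
\begin{equation}\label{idem}
\sum_{i\ne j}K_{ij}^2=K_{jj}(1-K_{jj}).
\end{equation}

\begin{lemma}\label{comm}
If $|\lambda_i-\lambda_j|\ge h$ whenever $j\in J$ and $i\ne j$, then
\[
\alpha_{d+1}\beta_{d+1}\ge\frac h4\,\Phi_J(\K_d).
\]
\end{lemma}

\begin{proof}
Put $a=\alpha_{d+1}\beta_{d+1}$, $x=V^Tq_d$, $y=V^Tq_{d+1}$ and
$\mu_i=x_i^2+y_i^2$, so that $\sum_i\mu_i=2$. The tridiagonal form of $A^TA$ gives
the Christoffel--Darboux identity
$(\lambda_i-\lambda_j)K_{ij}=a(y_ix_j-x_iy_j)$. Hence
$K_{ij}^2\le a^2\mu_i\mu_j/(\lambda_i-\lambda_j)^2$ for $i\ne j$. By
\eqref{idem} and the Cauchy--Schwarz inequality,
\[
\Phi_J(\K_d)\le\sum_{j\in J}\sqrt{K_{jj}(1-K_{jj})}
\le a\Bigl(\sum_j\mu_j\Bigr)^{1/2}
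\Bigl(\sum_i\mu_i\sum_{j\in J\setminus\{i\}}\frac1{(\lambda_i-\lambda_j)^2}\Bigr)^{1/2}.
\]
The innermost sum is at most $\pi^2/(3h^2)$, and $2\pi/\sqrt3<4$.
\end{proof}

By \eqref{krylov}, a change of $b$ rescales $\K_d$ along the singular vectors.
The next lemma shows that only the number of the extreme scaling factors
matters, and not their size.

\begin{lemma}\label{scale}
Let $Dv_j=d_jv_j$ with all $d_j>0$, let $H\ge1$, and let $\nu$ be the number of
indices with $d_j\notin[1/H,H]$. Then $\Phi_J(D\X)\le2\nu+H^4\Phi_J(\X)$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the span of the $\nu$ exceptional $v_j$, and obtain $\hat D$
from $D$ by replacing the exceptional $d_j$ by one. Then
$D\X+\mathcal Z=\hat D(\X+\mathcal Z)$, so for every $j$
\[
\dist(v_j,D\X+\mathcal Z)\le H^2\dist(v_j,\X).
\]
The numbers $\varepsilon_j=\dist(v_j,D\X)^2-\dist(v_j,D\X+\mathcal Z)^2$ are
nonnegative, and their sum is $\dim(D\X+\mathcal Z)-\dim D\X\le\nu$. Thus
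\[
\dist(v_j,D\X)^2\le\varepsilon_j+H^4\dist(v_j,\X)^2 .
\]
The same argument applies to $(D\X)^\perp=D^{-1}\X^\perp$, with other numbers
$\varepsilon_j'$. Take the minimum of the two bounds and sum over $j\in J$.
\end{proof}

For a set $S$ of indices and $j\in S$, write
\[
\ell_j^S(x)=\prod_{l\in S\setminus\{j\}}\frac{x-\lambda_l}{\lambda_j-\lambda_l}.
\]
No node lies strictly between $\lambda_{j+1}$ and $\lambda_j$, so
$\ell_j^S(\lambda_{j+1})\ge0$. The last lemma of this section is the classical
representation of a least squares fit as an average of interpolants
\cite{bental}. Its weights form a discrete orthogonal polynomial ensemble
\cite{johansson}.

\begin{lemma}\label{average}
There are positive weights $\varpi(S)$ on the $d$-element subsets of
$\{1,\ldots,n\}$, with sum one, such that
\[
K_{ij}=\frac{w_i}{w_j}\sum_{S\ni j}\varpi(S)\,\ell_j^S(\lambda_i).
\]
In particular, $K_{jj}=\sum_{S\ni j}\varpi(S)$.
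\end{lemma}

\begin{proof}
Let $Z=V^TQ_d$, let $Z_S$ consist of its rows in $S$, and put
$\varpi(S)=\det(Z_S)^2$. By \eqref{krylov}, $Z_S$ is invertible, and the column
of $ZZ_S^{-1}$ associated with $j\in S$ has the entries
$(w_i/w_j)\ell_j^S(\lambda_i)$. Form $Z(x)$ by adding $x$ times row $i$ of $Z$ to
row $j$. Then $\det(Z^TZ(x))=1+xK_{ij}$. Also $\det Z(x)_S/\det Z_S$ equals
$1+x(w_i/w_j)\ell_j^S(\lambda_i)$ if $j\in S$, and one otherwise. Expand
$\det(Z^TZ(x))$ by the Cauchy--Binet formula and compare the coefficients of $1$ and $x$.
\end{proof}

\section{Deterministic estimates for $\gamma_k$ and the entries}\label{determ}

Assume \eqref{reg} and \eqref{data}. Fix $1\le k<n$ and a parameter $M\ge3$, and put
\[
N=N_k,\qquad j_0=\#\{j:\lambda_j\ge M\lambda_k\},\qquad
j_1=\min\{j:\lambda_{j+1}\le\lambda_{k+2}/4\}.
\]
Then $j_0<k$ and $j_1\ge k+2$. Define
\begin{equation}\label{defY}
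L_j=\prod_{l\le k,\,l\ne j}\frac{\lambda_l}{|\lambda_l-\lambda_j|},\qquad
T^2=\frac1{\tau_k^2}\sum_{i=k+1}^n\lambda_i\tau_i^2(1+\xi_i^2),\qquad
Y=T\sum_{j\le j_0}\frac{L_j}{\min(1,\xi_j)} .
\end{equation}
The upper bound for $\gamma_k$ uses Lagrange interpolation at the first $k$
nodes, as in \cite{jia18a,jia18b}, where $L_j$ is written $|L_j^{(k)}(0)|$. We
apply it only to $j\le j_0$, where $L_j$ is small.

\begin{lemma}\label{upper}
With $c$ and $C$ depending only on $\omega$,
\begin{gather}
\prod_{j<l\le k}\frac{\lambda_l}{\lambda_j}\le L_j\le
\ee^{4N}\prod_{j<l\le k}\frac{\lambda_l}{\lambda_j}\quad(j\le k),\label{Lj}\\
\sum_{j\le j_0}L_j^{1/2}\le(C/M)^{cN},\label{sumL}\\
\sigma_j\dist(v_j,\K_k)\le\frac{TL_j}{\min(1,\xi_j)}\quad(j\le k),\qquad
\gamma_k\le\sqrt M\sigma_k+Y.\label{distY}
\end{gather}
The right-hand sides in \eqref{distY} remain valid bounds if some of the $\xi_i$
are replaced by one in the definition of $\K_k$.
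\end{lemma}

\begin{proof}
The quotient of $L_j$ and $\prod_{j<l\le k}\lambda_l/\lambda_j$ is
$\prod_{l\le k,\,l\ne j}(1-\ee^{-|\log(\lambda_l/\lambda_j)|})^{-1}$. By
\eqref{local}, its logarithm lies between zero and
\[
-2\sum_{r\ge1}\log(1-\ee^{-r/N})\le-2N\int_0^\infty\log(1-\ee^{-x})\,dx
=\frac{\pi^2N}3 .
\]
This proves \eqref{Lj}.

For \eqref{sumL}, suppose that $j_0\ge1$, and let $i\ge j_0$ be the last index
with $\lambda_i>2\lambda_k$. By \eqref{local}, $k-i\ge N_i\log2\ge cN$. For
$j\le j_0$, the factor $\lambda_l/\lambda_j$ is at most $2/M$ if $i<l\le k$, and
at most $\ee^{-1/N}$ if $j<l\le j_0$. Therefore
$L_j\le\ee^{4N}(2/M)^{cN}\ee^{-(j_0-j)/N}$. Now use
$\sum_{r\ge0}\ee^{-r/(2N)}\le1+2N\le\ee^{2N}$.

Finally, take $f=\ell_j^{\{1,\ldots,k\}}/w_j$ in \eqref{krylov}. The resulting
vector differs from $v_j$ only in the components $i>k$, and these have modulus at
most $L_jw_i/w_j$. Since $\tau_j\ge\tau_k$, the first bound in \eqref{distY}
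follows, also for the modified $\xi_i$. The second follows from
$\gamma_k\le\sigma_{j_0+1}+\sum_{j\le j_0}\sigma_j\dist(v_j,\K_k)$.
\end{proof}

The following inequality is what prevents $K$ from being nearly diagonal. Its
proof uses a rational function with interlacing zeros and poles. The same device
underlies Kerov's transition measures \cite{kerov} and discrete loop equations \cite{bgg}.

\begin{lemma}\label{residue}
Suppose that $\lambda_1\ge2M\lambda_k$. Every set $S$ of $k+1$ indices that
contains $1,\ldots,j_0$ satisfies
\[
\sum_{j\in S,\ j_0\le j<j_1}h_j\,\ell_j^S(\lambda_{j+1})\ge c\lambda_k,
\]
where $c$ depends only on $\omega$ and $M$.
\end{lemma}

\begin{proof}
Consider the partial fraction expansion
\[
\prod_{l\in S}\frac{z-\lambda_l}{z-\lambda_{l+1}}
=1-\sum_{j\in S}\frac{r_j}{z-\lambda_{j+1}},\qquad
r_j=h_j\prod_{l\in S\setminus\{j\}}\frac{\lambda_{j+1}-\lambda_l}{\lambda_{j+1}-\lambda_{l+1}} .
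\]
We can write
\begin{equation}\label{rj}
r_j=h_j\,\ell_j^S(\lambda_{j+1})\,\Pi_j,\qquad
\Pi_j=\prod_{l\in S\setminus\{j\}}\frac{\lambda_j-\lambda_l}{\lambda_{j+1}-\lambda_{l+1}}>0 .
\end{equation}
Thus $r_j\ge0$, and $r_j=0$ if $j+1\in S$. In particular, $r_j=0$ for $j<j_0$.

We first locate the mass of the $r_j$. Expansion at $z=\infty$ gives
\[
\sum_{j\in S}r_j=\sum_{l\in S}h_l\ge\lambda_1-\lambda_{j_0+1}\ge\lambda_1/2 .
\]
Evaluation at $z=0$ gives
\[
\sum_{j\in S}\frac{r_j}{\lambda_{j+1}}\le\prod_{l\in S}\frac{\lambda_l}{\lambda_{l+1}}
\le\frac{\lambda_1}{\lambda_{k+2}},
\]
because the ratios $\lambda_l/\lambda_{l+1}$ are nonincreasing. The $r_j$ with
$j\ge j_1$ therefore sum to at most
$\lambda_{j_1+1}\lambda_1/\lambda_{k+2}\le\lambda_1/4$. Hence
\begin{equation}\label{mass}
\sum_{j\in S,\ j_0\le j<j_1}r_j\ge\lambda_1/4 .
\end{equation}

It remains to bound $\Pi_j$ for $j\ge j_0$. By \eqref{slope} and \eqref{tele},
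the factors with $l\le j_0$ contribute to $\log\Pi_j$ at most
\[
\sum_{l\le j_0}\frac1{N_l}\Bigl(1+\omega\frac{\sigma_{j_0+1}}{\sigma_{l+1}}\Bigr)
\le\log\frac{\lambda_1}{\lambda_{j_0+1}}+C\le\log\frac{\lambda_1}{\lambda_k}+C .
\]
Each remaining factor has $\min(j,l)\ge j_0$, so by \eqref{slope} it contributes
at most $(1+\omega)/N_{j_0}$. Since $\lambda_{j_0}\le M\ee^\omega\lambda_k$,
there are at most $k+1-j_0\le CN_{j_0}$ such factors. Consequently
$\Pi_j\le C\lambda_1/\lambda_k$. Combine this with \eqref{rj} and \eqref{mass}.
\end{proof}

\begin{theorem}\label{det}
There are $c_1,C>0$, depending only on $\omega$, $\kappa$ and $M$, with the
following property. Suppose that $\lambda_1\ge2M\lambda_k$ and
$Y\le\sigma_k/2$. Suppose also that, for some $H\ge1$, at most $c_1N$ of the
indices $j_0\le j\le\min(j_1,n)$ have $\xi_j\notin[1/H,H]$. Then
\[
\gamma_k\le C\sigma_{k+1},\qquad
\alpha_{k+1}+\beta_{k+2}\ge\frac{\sigma_{k+1}}{CH^4}.
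\]
If $\sigma_{k+2}\ge2\sigma_n$, then moreover
$\min(\alpha_{k+2},\beta_{k+2})\ge\sigma_{k+1}/(CH^4)$.
\end{theorem}

\begin{proof}
The bound for $\gamma_k$ follows from \eqref{distY}. If $\sigma_{k+2}<2\sigma_n$,
the bound for the sum follows from \eqref{easy}. It therefore suffices to prove
the last assertion. In that case $j_1<n$.

Let $J=\{j_0,\ldots,j_1\}$. On $J$, the ratio $\lambda_j/\lambda_k$ lies between
two positive constants, so
\begin{equation}\label{window}
|J|\le CN,\qquad c\lambda_k/N\le h_j\le C\lambda_k/N\quad(j\in J).
\end{equation}
Replace $\xi_j$ by one for $j\in J$. We mark the resulting objects by a tilde and
apply Section~\ref{general} with $d=k+1$.

By Lemmas~\ref{average} and \ref{upper}, the sets $S$ that miss one of
$1,\ldots,j_0$ have total weight at most
\[
\sum_{j\le j_0}(1-\tilde K_{jj})\le\sum_{j\le j_0}\dist(v_j,\tilde\K_k)^2
\le(Y/\sigma_k)^2\le\tfrac14 .
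\]
For $j_0\le j<j_1$ we have $\tilde w_{j+1}/\tilde w_j\ge\kappa\ee^{-\omega/2}$.
All terms in the formula of Lemma~\ref{average} for $\tilde K_{j+1,j}$ are
nonnegative, so we may keep only the sets that contain $1,\ldots,j_0$.
Lemma~\ref{residue} then yields
\[
\sum_{j_0\le j<j_1}h_j\tilde K_{j+1,j}\ge c\lambda_k,
\qquad\text{and hence}\qquad
\sum_{j_0\le j<j_1}\tilde K_{j+1,j}\ge cN .
\]
By \eqref{idem}, \eqref{window} and the Cauchy--Schwarz inequality,
\[
\Phi_J(\tilde\K_{k+1})\ge\sum_{j_0\le j<j_1}\tilde K_{j+1,j}^2
\ge\frac{(cN)^2}{|J|}\ge4c_1N
\]
for a suitable $c_1$, which does not depend on $H$.

Now $\tilde\K_{k+1}=D\K_{k+1}$, where $d_j=1/\xi_j$ on $J$ and $d_j=1$ elsewhere.
Lemma~\ref{scale} gives $\Phi_J(\K_{k+1})\ge2c_1N/H^4$. Lemma~\ref{comm} with
$h=h_{j_1}$ then gives
\[
\alpha_{k+2}\beta_{k+2}\ge c\lambda_k/H^4 .
\]
Both factors are at most $\gamma_k\le C\sigma_{k+1}$, which proves the assertion.
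\end{proof}

\section{The reliability of $\alpha_{k+1}+\beta_{k+2}$ at a given step}\label{single}

For admissible $b$, the variable $T$ is independent of $\xi_1,\ldots,\xi_k$, and
$\E T^2\le2\omega N\lambda_k$. By \eqref{sumL},
\[
\E Y^{1/2}\le4(2\omega N\lambda_k)^{1/4}(C/M)^{cN}.
\]
Since $N\ge1/\omega$, Markov's inequality gives
\begin{equation}\label{probY}
\PP(Y>\sigma_k/2)\le(C/M)^{cN},
\end{equation}
where $c$ and $C$ depend only on $\omega$.

\begin{theorem}\label{step}
Let the singular values be regular and let $b$ be admissible. For every $t>0$
there is $C=C(t,\omega,\kappa)$ such that, for each $1\le k<n$, with probability
at least $1-\ee^{-tN_k}$,
\begin{equation}\label{twosided}
C^{-1}\sigma_{k+1}\le\alpha_{k+1}+\beta_{k+2}\le\sqrt2\gamma_k\le C\sigma_{k+1}.
\end{equation}
If $\sigma_{k+2}\ge2\sigma_n$, then on the same event
$\min(\alpha_{k+2},\beta_{k+2})\ge C^{-1}\sigma_{k+1}$.
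\end{theorem}

\begin{proof}
Choose $M=M(t,\omega)$ so that the bound in \eqref{probY} is at most
$\frac12\ee^{-tN}$ for all $N\ge1/\omega$.

The case $\lambda_1\ge2M\lambda_k$: By \eqref{adm}, each $\xi_j$ falls outside
$[1/H,H]$ with probability at most $5/H$. There are at most $CN$ indices between
$j_0$ and $j_1$. For $H\ge5$, the probability that more than $c_1N$ of them are
exceptional is thus at most $2^{CN}(5/H)^{c_1N}$. This is at most
$\frac12\ee^{-tN}$ for a suitable $H=H(t,\omega,\kappa)$, and
Theorem~\ref{det} applies.

The case $\lambda_1<2M\lambda_k$: Here $k$ and $N_k$ are bounded by
\eqref{local}, and $\gamma_k\le\sigma_1\le C\sigma_{k+1}$. By \eqref{easy}, we may
assume that $\sigma_{k+2}\ge2\sigma_n$. The three-term recurrence gives
\[
\Bigl(\prod_{i=2}^{k+2}\alpha_i\beta_i\Bigr)q_{k+2}=f(A^TA)q_1
\]
with $f$ monic of degree $k+1$. The divided difference of $f$ at
$\lambda_1,\ldots,\lambda_{k+2}$ equals one, so
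\[
\max_{j\le k+2}|f(\lambda_j)|\ge\frac{h_{k+1}^{k+1}}{k+2}\ge c\lambda_1^{k+1}.
\]
Since $\alpha_i\beta_i\le\lambda_1$ for $i\ge2$, we obtain
$\alpha_{k+2}\beta_{k+2}\ge c\lambda_1\min_{j\le k+2}w_j/\|w\|$, where
$w=(w_1,\ldots,w_n)^T$. We have $w_j\ge c\sigma_1\tau_1\xi_j$ for $j\le k+2$, and
$\E\|w\|^2\le C\sigma_1^2\tau_1^2$. The permitted failure probability
$\ee^{-tN_k}$ is bounded below in the present case. So \eqref{adm} and Markov's
inequality give $\alpha_{k+2}\beta_{k+2}\ge c\lambda_1$ with the required
probability. Both factors are at most $\sigma_1$, and the result follows.
\end{proof}

\begin{remark}
If all $\xi_j=1$, an event of positive probability is certain. Thus
\eqref{twosided} holds at every step whenever the $|u_j^Tb|$ are nonincreasing and
their consecutive ratios are at least $\kappa$. This includes the noise-free model
\eqref{picard} and the idealized noisy model
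$|u_j^Tb|=\max(\sigma_j^{1+\beta},\eta)$.
\end{remark}

\begin{remark}
It is suggested in \cite[Remark 5.3]{jia18b} that $\alpha_{k+1}+\beta_{k+2}$
decays more slowly than $\sigma_{k+1}$ for mildly ill-posed problems. For
$\sigma_j=\zeta j^{-\alpha}$ we have $N_k\ge k/(2\alpha)$. In the model
\eqref{picard}, the two quantities therefore differ by at most a constant factor,
except with probability $\ee^{-k}$.
\end{remark}

We next show that the order of the exponent is right. One Fourier coefficient of
relative size $\ee^{-tN_k}$ is enough to hide a large singular value from the estimator.

\begin{lemma}\label{hide}
Let the singular values be regular, let $b$ be admissible, and let $R\ge1$ and
$0<\varepsilon<1$. There are $\Gamma>1$ and $t>0$, depending only on
$R,\varepsilon,\omega,\kappa$, with the following property. If $k\le n-2$ and
$\Gamma\le\sigma_j/\sigma_k\le\Gamma\ee^{\omega/2}$, then there is an event $G$,
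independent of $\xi_j$, such that $\PP(G)\ge1-\varepsilon$ and
\[
R_k>R\quad\text{on}\quad G\cap\{\xi_j\le\ee^{-tN_k}\}.
\]
\end{lemma}

\begin{proof}
Choose $M=M(\varepsilon,\omega)$ so that the bound in \eqref{probY} is at most
$\varepsilon/2$, and put $\Gamma=2R(\sqrt M+1)$. Then $j\le j_0$. Let $Y'\le Y$
be obtained by omitting the term of index $j$ from $Y$. It does not involve $\xi_j$.

We bound the projection of $v_j$ onto $\K_{k+1}$. Define $\hat L_i$ as $L_i$, with
$k+2$ in place of $k$, and let $S=\{1,\ldots,k+2\}\setminus\{j\}$. For $i\in S$,
the definitions give
$|\ell_i^S(\lambda_j)|=\lambda_i\hat L_i/(\lambda_j\hat L_j)$. A unit vector
$x=\sum_iw_if(\lambda_i)v_i$ in $\K_{k+1}$ has $|f(\lambda_i)|\le1/w_i$.
Interpolating $f$ on $S$, we find
\[
|v_j^Tx|\le\xi_jX,\qquad
X=\sum_{i\in S}\frac{\tau_j\,\sigma_i\hat L_i}{\tau_i\,\sigma_j\hat L_j}\,\frac1{\xi_i}.
\]
Since $k+2-j\le CN$, \eqref{data} gives $\tau_j/\tau_i\le\ee^{CN}$, and
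\eqref{Lj} gives $\hat L_j\ge\ee^{-CN}$. Separating the factor with $l=k+2$ in
\eqref{Lj}, we also get
\[
\sigma_i\hat L_i\le\sigma_{k+2}\exp\bigl(4N_{k+2}-(k+1-i)/N_{k+2}\bigr),\qquad i\in S .
\]
Summing a geometric series shows that $\E X^{1/2}\le\ee^{CN}$. Hence
$\PP(X>\ee^{C'N})\le\varepsilon/2$ for a suitable $C'$.

Let $G=\{Y'\le\sigma_k/2,\ X\le\ee^{C'N}\}$, and choose $t$ so that
$\ee^{(C'-t)N}\le\sigma_k/(2\sigma_j)$. On the stated event, the projection of
$v_j$ onto $\K_{k+1}$ has norm at most $\sigma_k/(2\sigma_j)\le\frac12$. Thus
\[
\gamma_k\ge\sigma_j\dist(v_j,\K_k)\ge\tfrac{\sqrt3}2\,\Gamma\sigma_k .
\]
On the other hand, $|v_i^Tq_{k+1}|\le\dist(v_i,\K_k)$ and \eqref{distY} give
\[
\|Aq_{k+1}\|\le\sigma_j|v_j^Tq_{k+1}|+Y'+\sigma_{j_0+1}\le(\sqrt M+1)\sigma_k .
\]
By \eqref{easy}, $R_k\ge\sqrt{3/2}\,R>R$.
\end{proof}

\begin{theorem}\label{fail}
Let the singular values be regular, and assume \eqref{eq1}--\eqref{picard} with
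$\eta>0$. For every $R\ge1$ there are $\Gamma$ and $t$, depending only on
$R$, $\omega$ and $\beta$, such that
\[
\PP(R_k>R)\ge\ee^{-tN_k}\qquad\text{whenever }k\le n-2\text{ and }
\sigma_k\le\sigma_{k_0+1}/\Gamma .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{hide} with $\varepsilon=\frac12$ and with the last index $j$ for
which $\sigma_j\ge\Gamma\sigma_k$. Then $j>k_0$. By independence and
\eqref{smallball}, $\PP(R_k>R)\ge\frac c2\ee^{-tN_k}$. Since $N_k\ge1/\omega$, the
factor $c/2$ can be absorbed by increasing $t$.
\end{proof}

\section{The reliability over the entire run}\label{whole}

\begin{theorem}\label{run}
Fix a regular sequence $(\sigma_j)$ and $\beta>0$, and assume
\eqref{eq1}--\eqref{picard} with $\eta>0$.
\begin{enumerate}
\item[\rm(i)] For every $\delta>0$ there is $C$, independent of $m$, $n$ and $\eta$, such that
\[
\PP\bigl(R_k\le C\text{ for all }k\le\min(k_0,n-1)\bigr)\ge1-\delta .
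\]
\item[\rm(ii)] If \eqref{threshold} holds, the same is true with the range $1\le k<n$.
\item[\rm(iii)] If \eqref{threshold} fails, then for each fixed $\eta>0$,
$\max_{k<n}R_k\to\infty$ in probability as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We derive a second bound for the failure probability, which is small when
$k$ is far below $k_0$. For this purpose, take $\tau_j=\sigma_j^{1+\beta}$ in
\eqref{data}. For $k\le\min(k_0,n-1)$, consider the event
\begin{equation}\label{quiet}
|u_j^Te|\le\tau_j/2\quad(j\le\min(j_1,n)),\qquad
\sum_{i=k+1}^n\lambda_i(u_i^Te)^2\le\omega N\lambda_k\tau_k^2 .
\end{equation}
By Markov's inequality and \eqref{local}, it fails with probability at most
\[
\sum_{j\le j_1}\frac{4\eta^2}{\tau_j^2}+\frac{\eta^2}{\tau_k^2}
\le CN\frac{\eta^2}{\tau_k^2}\le CN\frac{\lambda_{k_0}}{\lambda_k}.
\]
On \eqref{quiet} we have $\frac12\le\xi_j\le2$ for $j\le\min(j_1,n)$, and
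$T^2\le5\omega N\lambda_k$. By \eqref{sumL}, $Y\le\sigma_k/2$ for a suitable
$M=M(\omega)$. Theorem~\ref{det} with $H=2$ now gives a constant $C_0$ such that
\[
\PP(R_k>C_0)\le CN_k\lambda_{k_0}/\lambda_k\qquad\text{if }\lambda_1\ge2M\lambda_k .
\]

By Theorem~\ref{step} and Remark~\ref{white}, for every $t>0$ there is
$C_t\ge C_0$ with $\PP(R_k>C_t)\le\ee^{-tN_k}$. We use this bound for the
boundedly many $k$ with $\lambda_1<2M\lambda_k$, and the geometric mean of the two
bounds for the other $k$. With \eqref{tele}, we obtain
\begin{align*}
\sum_{k\le\min(k_0,n-1)}\PP(R_k>C_t)
&\le C\ee^{-t/\omega}+C\sum_{k\le k_0}N_k^{3/2}\ee^{-tN_k/2}\frac{\sigma_{k_0}}{N_k\sigma_k}\\
&\le C\ee^{-t/\omega}+C\sup_{x\ge1/\omega}x^{3/2}\ee^{-tx/2}.
\end{align*}
Here $C$ does not depend on $t$, so the last expression is less than $\delta$
for large $t$.

(ii) Condition \eqref{threshold} means that $N_k\ge c\log(k+1)$ for all $k$. Then
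\[
\sum_{k<n}\PP(R_k>C_t)\le\sum_{k\ge1}(k+1)^{-ct}<\delta
\]
for large $t$.

(iii) Fix $R\ge1$ and $0<\varepsilon<1$, and take $\Gamma$ and $t$ from
Lemma~\ref{hide}, with the scales of Remark~\ref{white}. For $j>k_0$, let $k(j)$
be the first index with $\sigma_{k(j)}\le\sigma_j/\Gamma$. By \eqref{local},
$N_{k(j)}\le CN_j$. For those $j$ with $k(j)\le n-2$, let $G_j$ be the event
supplied by the lemma, and put
\[
F_j=\{\xi_j\le\ee^{-tN_{k(j)}}\},\qquad s_n=\sum_j\PP(F_j).
\]
By \eqref{smallball}, $\PP(F_j)\ge c\ee^{-CN_j}$. Since \eqref{threshold} fails,
$N_l/\log l\to0$ along a subsequence. Along it, monotonicity of $N_j$ gives
\[
\sum_{k_0<j\le l}\ee^{-CN_j}\ge(l-k_0)\ee^{-CN_l}\to\infty .
\]
Hence $s_n\to\infty$.

Let $W$ count the events $F_j\cap G_j$ that occur. Each $G_j$ is independent of
$F_j$, so $\E W\ge(1-\varepsilon)s_n$. The $F_j$ are independent of one another, so
$\E W^2\le s_n^2+s_n$. By the Cauchy--Schwarz inequality,
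\[
\PP\Bigl(\max_{k<n}R_k>R\Bigr)\ge\PP(W>0)\ge\frac{(\E W)^2}{\E W^2}
\ge(1-\varepsilon)^2\frac{s_n}{s_n+1}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}
The mildly and moderately ill-posed models satisfy \eqref{threshold}, and so does
$\sigma_j=\exp(-j^\nu)$ with $0<\nu<1$. The severely ill-posed model does not.
The dividing line is seen in the regular sequences with $N_j=\log^s(j+1)$, $s>0$,
for which $\log(1/\sigma_j)\sim j/(2\log^sj)$. For them, part (ii) applies if
$s\ge1$, and part (iii) applies if $s<1$.
\end{remark}

\begin{remark}
Part (iii) does not conflict with the experiments on severely ill-posed problems
in \cite[\S6.2]{jia18b}. It concerns long runs beyond $k_0$, while part (i) supports
the use of the estimator up to $k_0$.
\end{remark}

\begin{remark}
Some assumption on both $A$ and $b$ is needed. If $u_1^Tb=0$, or if $\sigma_1$ is
a multiple singular value, then a dominant right singular vector is orthogonal to
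every $\K_k$. In that case $\gamma_k=\sigma_1$ however small the entries become.
See \cite{jia20} for the treatment of multiple singular values.
\end{remark}

\section{Conclusions}\label{concl}

For regular singular values and the Picard model with white noise, we have proved
the converse of the known upper bounds for $\alpha_{k+1}+\beta_{k+2}$. At a given
step, this sum determines both $\gamma_k$ and $\sigma_{k+1}$ within a constant
factor, except with a probability that is exponentially small in $N_k$. With high
probability it is reliable at all steps up to the transition point. It is reliable
over the entire run, uniformly in the dimension and the noise level, exactly when
$\log(\sigma_k/\sigma_{k+1})=O(1/\log k)$.

Three matters are left open. The proofs do not give constants as small as those
observed in \cite{jia18b}. They do not cover irregularly spaced singular values,
such as those of many two dimensional problems. They also do not account for the
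loss of orthogonality in finite precision arithmetic.

\end{document}
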